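# A POLYNOMIAL TOP–DOWN ALGORITHM FOR PUBLIC PROJECTS WITH POSITIVE COMPLEMENTARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner must choose among $n$ public projects and can learn the exact value of a package only by evaluating it. In Page's (1994) *bottom–up* algorithms, each evaluated package must contain the best package found so far. We ask whether the direction of this commitment matters. A *top–down* algorithm starts with all of the projects, and each package it evaluates must be contained in the best package found so far. For projects with positive complementarities, every bottom–up algorithm which always locates the optimum needs $2^n-1$ evaluations in the worst case. We construct a deterministic top–down algorithm which always locates it with polynomially many. The algorithm works for every supermodular value function whose pairwise complementarities fall by at most a fixed factor as the package grows. When complementarities come from shared fixed costs, the two directions exchange roles. The degree of our polynomial is large, so the separation is asymptotic.

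## 1 Introduction

The choice of a best package of complementary projects has been studied under three assumptions about what the planner can do. If every complementary effect is listed in advance, the problem reduces to a minimum cut (Rhys 1970, Balinski 1970). If the effects are unknown but any package may be evaluated without consequence, it is an instance of submodular minimization, and polynomially many evaluations suffice (Grötschel, Lovász and Schrijver 1981, Orlin 2009). The third assumption is due to Page (1994, 1997). His planner acts on each improvement when it is found and cannot abandon a project afterwards. Page constructs an algorithm, ALGO–BU, which is efficient among such *bottom–up* algorithms, and he observes that it sometimes evaluates every package.¹

The bottom–up requirement combines two restrictions: decisions are irreversible, and they are decisions to build. Which of the two causes the exponential search? To separate them, consider a planner who begins with a master plan containing every project. Whenever she finds a reduced plan which is at least as good, she cancels the omitted projects for good. She faces the mirror image of Page's difficulty, since one premature evaluation can put the optimum out of reach. For arbitrary supermodular functions the two planners are equally badly off. Page's class of positive complementarities, however, is not its own mirror image.

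Our main result is that on this class the second planner needs only polynomially many evaluations. The table gives the worst–case number of evaluations needed to locate an optimal package.

| Value functions | Bottom–up | Top–down |
|---|---|---|
| Positive complementarities | $2^n-1$ | $O(n^{35}\log n)$ |
| Shared fixed costs | $O(n^{35}\log n)$ | $2^n-1$ |
| All supermodular functions | $2^n-1$ | $2^n-1$ |

The exponential entries are elementary. The contribution lies in the polynomial entries, which assume exact evaluations but place no bound on the number, size or magnitude of the complementary effects. They follow from a more general result, Claim 6.3. For a supermodular function, top–down search is polynomial if enlarging a package can lower the complementarity between two projects by at most a fixed factor. Bottom–up search is polynomial if enlarging a package can raise it by at most a fixed factor.

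We know of no earlier polynomial bound for either of these classes under irreversible search. The algorithms for submodular minimization are not designed to obey either restriction. Mei, Zhao and Lu (2015) narrow the search from both ends by using the marginal values of single projects, but they obtain an interval containing the optimum rather than the optimum itself. Our proof draws on Frank's (1982) separation theorem and on an estimate of Devanur, Dughmi, Schwartz, Sharma and Singh (2013). Other borrowed ideas are credited where they appear.

Section 2 sets out the model, and Section 3 proves the lower bounds. Section 4 shows how a planner can know in advance that an evaluation will do no harm. Section 5 arranges such evaluations into short sequences, which we call ladders. Section 6 constructs the algorithm, ALGO–TD. The last section discusses limitations, and an appendix contains two of the proofs.

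¹ The 1997 article calls these algorithms *appending*. We follow the terms and numbering of the 1994 working paper.

## 2 The Model

### 2.1 Preliminaries

The set of **projects** is $N=\{1,\dots,n\}$, where $n\ge2$. A **package** is a subset of $N$. A **value function** $V$ assigns a real number to each package, with $V(\emptyset)=0$. The planner knows a class which contains the **actual value function** $\vartheta$, and evaluating $X$ reveals $\vartheta(X)$.

*The* **complementarity** *between distinct projects $a,b\notin X$ given $X$ is*
$$C_V(a,b\mid X)=V(X\cup\{a,b\})-V(X\cup\{a\})-V(X\cup\{b\})+V(X).$$

The class **SM** of supermodular functions consists of those $V$ for which every complementarity is nonnegative. Two subclasses have direct economic meanings. The first is Page's class of positive complementarities. In it, a benefit is earned when *all* projects in a group are undertaken.

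**POS** *consists of the functions* $\displaystyle V(X)=\sum_{\emptyset\ne I\subseteq X}\beta_I$ *with $\beta_I\ge0$ whenever $|I|\ge2$.*

In the second, a fixed cost is paid when *any* project in a group is undertaken.

**SHARE** *consists of the functions* $\displaystyle V(X)=-\sum_{I:\,I\cap X\ne\emptyset}\gamma_I$ *with $\gamma_I\ge0$ whenever $|I|\ge2$.*

In both classes the coefficients of single projects may have either sign.²

² Page also bounds the values of single projects from below by some $-\theta$. Our algorithm needs no such bound, and our examples can be rescaled to satisfy it for any $\theta>0$.

### 2.2 Increasing and Decreasing Complementarities

What matters for search is how complementarities change as a package grows. Fix $\rho\ge1$.

**INC($\rho$)** *consists of the $V\in$ SM with $C_V(a,b\mid X)\le\rho\, C_V(a,b\mid Y)$ whenever $X\subseteq Y\subseteq N\setminus\{a,b\}$.*

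**DEC($\rho$)** *consists of the $V\in$ SM with $C_V(a,b\mid Y)\le\rho\, C_V(a,b\mid X)$ whenever $X\subseteq Y\subseteq N\setminus\{a,b\}$.*

For $V\in$ POS, the complementarity $C_V(a,b\mid X)$ is the sum of the $\beta_I$ with $\{a,b\}\subseteq I\subseteq X\cup\{a,b\}$. Hence POS $\subseteq$ INC(1).

*The* **reflection** *of $V$ is* $V^r(X)=V(N\setminus X)-V(N)$.

Direct substitution shows that reflection exchanges POS with SHARE and INC($\rho$) with DEC($\rho$). In particular, SHARE $\subseteq$ DEC(1).

### 2.3 Bottom–Up and Top–Down Algorithms

An algorithm is given the value of a starting package $X_0$ and then evaluates $X_1,X_2,\dots$, choosing each in the light of earlier values. We do not count $X_0$ as an evaluation. As in Page's model, ties favor the later package.

*The* **best package** *$B_m$ is the last package of highest value among $X_0,\dots,X_{m-1}$.*

*An algorithm is* **bottom–up** *if $X_0=\emptyset$ and $X_m\supseteq B_m$ for all $m\ge 1$. It is* **top–down** *if $X_0=N$ and $X_m\subseteq B_m$ for all $m\ge1$.*

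*An algorithm is* **optimizing** *over a class if, for every $\vartheta$ in the class, it stops and its final best package maximizes $\vartheta$.*

**Example:** Let $n=3$, $\beta_{\{1\}}=\beta_{\{2\}}=-3$, $\beta_{\{3\}}=1$ and $\beta_{\{1,2\}}=4$, with the other coefficients zero. The master plan $N$ is worth $-1$, and each package of two projects is worth $-2$. A planner who considers cancellations one at a time therefore keeps everything. A planner who jumps to $\emptyset$ improves on $N$, but she can then never reach the optimum, $\{3\}$.

## 3 Search in the Wrong Direction

The lower bounds hide a single valuable group of projects. Let $g$ be a value function which strictly decreases whenever a project is added, and let $M>-g(N)$. For nonempty $Z$, let $V_Z(X)=g(X)+M$ if $Z\subseteq X$, and let $V_Z(X)=g(X)$ otherwise. Claim 3.1 states that a bottom–up algorithm must guess $Z$ exactly.

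**Claim 3.1** *A deterministic bottom–up algorithm locates the optimum of $V_Z$ within $q$ evaluations for at most $q$ choices of $Z$. This holds even if it is told $V_Z(N)$ in advance.*

pf: The value $V_Z(N)$ does not depend on $Z$. Let $X_1,X_2,\dots$ be the packages, at most $q$ of them, which the algorithm first requests when each request $X$ is answered by $g(X)$. Applied to $V_Z$, the algorithm follows this list until it first evaluates a package containing $Z$. That package is the first with positive value, so it becomes best, and all later best packages contain it. The unique optimum is $Z$. Success within $q$ evaluations therefore requires $Z$ to be on the list. ∎

**Corollary 3.1** *In the worst case, an optimizing algorithm needs*

*(i) $2^n-1$ evaluations if it is bottom–up over POS, or top–down over SHARE;*

*(ii) at least $n(n+1)/2$ evaluations if it is top–down over POS, or bottom–up over SHARE;*

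*(iii) $2^n-1$ evaluations if $\rho\ge(n^2+3)/2$ and it is bottom–up over DEC($\rho$), or top–down over INC($\rho$).*

pf: Taking complements turns a top–down algorithm for $V^r$ into a bottom–up algorithm for $V$ which is told $V(N)$. So it suffices to apply Claim 3.1 to the bottom–up statements.

For (i), take $g(X)=-|X|$. Every $V_Z$ then lies in POS. For (ii), keep this $g$ and use only the sets with $|Z|\le2$. These functions also lie in SHARE. For (iii), take $g(X)=-|X|(2n-|X|)$ and $M=n^2+1$. Every complementarity of $V_Z$ is then $2$ or $n^2+3$. ∎

The value $2^n-1$ is attained, even over SM, by ALGO–BU and its reflection (Page 1994, Claims 6.7 and 6.8). Randomization does little for the planner. Averaging Claim 3.1 over $Z$ shows that in case (i), a randomized algorithm limited to $q$ evaluations succeeds on some function with probability at most $q/(2^n-1)$.

## 4 Safe Evaluations

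In Sections 4 to 6 we construct a top–down algorithm for $\vartheta\in$ INC($\rho$). We put
$$L=\lceil7\rho^2\rceil .$$
A reader interested only in POS may take $\rho=1$ and $L=7$.

### 4.1 Losses

A **phase** is a stretch of the search during which the best package $B$ does not change. Within a phase, we describe a package by the projects which it omits.

*The* **loss** *from cancelling $X\subseteq B$ is* $f(X)=\vartheta(B)-\vartheta(B\setminus X)$.

Thus $f(\emptyset)=0$, and $f$ is submodular: $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$.

To **try** a nonempty set $X$ is to evaluate $B\setminus X$. If $f(X)>0$, then $X$ and its loss are **recorded** and the phase continues. If $f(X)\le0$, then $B\setminus X$ becomes the best package and the phase ends.

*A set $T\subseteq B$ is* **clear** *if each of its nonempty subsets has positive loss.*

*A nonempty set $X\subseteq B$ is* **safe** *if $f(X)>0$ or if every proper subset of $X$ is clear.*

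Claim 4.1 states that trying a safe set does no harm. It is a standard use of submodularity (see Topkis 1978).

**Claim 4.1** *Suppose that $B$ contains an optimal package, that $X$ is safe, and that $f(X)\le0$. Then $B\setminus X$ contains an optimal package.*

pf: Let $B\setminus Y$ be optimal, with $Y\subseteq B$. Either $X\cap Y=X$ or $f(X\cap Y)\ge0$. In both cases $f(X\cap Y)\ge f(X)$. Submodularity then gives $f(X\cup Y)\le f(Y)$. ∎

The difficulty is to know that a set is safe before trying it.

### 4.2 Forecasts

For pairwise disjoint $A,A',Y\subseteq B$, write
$$c(A,A'\mid Y)=f(Y\cup A)+f(Y\cup A')-f(Y)-f(Y\cup A\cup A').$$
If $Y\subseteq Y'\subseteq B\setminus(A\cup A')$, then
$$0\le c(A,A'\mid Y')\le\rho\,c(A,A'\mid Y).\tag{1}$$
For single projects, $c(\{a\},\{b\}\mid Y)=C_\vartheta(a,b\mid B\setminus(Y\cup\{a,b\}))$, so (1) is the definition of INC($\rho$). For $A=\{a_1,a_2,\dots\}$ and $A'=\{b_1,b_2,\dots\}$, it follows term by term from the telescoping sum
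$$c(A,A'\mid Y)=\sum_{i,j}c\big(\{a_i\},\{b_j\}\mid Y\cup\{a_1,\dots,a_{i-1},b_1,\dots,b_{j-1}\}\big).$$
When $\rho=1$, property (1) is the *second–order supermodularity* of Korula, Mirrokni and Zadimoghaddam (2015). It yields a lower bound on losses, in the manner of the Bonferroni inequalities.

*Given disjoint nonempty subsets $A,A',A''$ of $R$, the* **forecast** *of $R$ is*
$$\varphi=f(R\setminus A)+f(R\setminus A')-f(R\setminus(A\cup A'))-\rho\,c\big(A,A'\mid R\setminus(A\cup A'\cup A'')\big).$$

The forecast uses only the seven sets obtained from $R$ by removing one or more of $A,A',A''$.

**Claim 4.2** $\;0\le f(R)-\varphi\le\rho\,c\big(A,A'\mid R\setminus(A\cup A'\cup A'')\big)$.

pf: The difference $f(R)-\varphi$ equals the right–hand side minus $c(A,A'\mid R\setminus(A\cup A'))$. Apply (1). ∎

A set with a positive forecast is therefore safe. A nonpositive forecast may be a false alarm, but Claim 4.3 states that false alarms are informative. If many occur at $R$, then certain subsets of $R$ have more than twice its loss. We say that $X$ *splits* $A$ if it contains some but not all of $A$.

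**Claim 4.3** *Let $R$ be clear, and let $A_1,\dots,A_L$ be disjoint nonempty subsets of $R$. Suppose that every ordered triple of distinct $A_l$ gives a nonpositive forecast of $R$. Then there are $i\ne j$ such that*
$$f(X)\ge\tfrac{15}{7}f(R)$$
*for every $X\subseteq R$ which contains $A_i$, is disjoint from $A_j$, and splits no $A_l$.*

pf: See appendix.

## 5 Ladders

The seven sets in a forecast must themselves be tried, and each of them needs a forecast of its own. Left unorganized, this recursion visits exponentially many sets. In this section we confine it to a family of polynomial size.

### 5.1 Unions of Segments

Let $P$ be a partially ordered set. Number its elements $1,\dots,k$ so that lower elements receive smaller numbers. Write ${\downarrow}a$ for the set of elements at or below $a$. A *down–set* is a set which contains ${\downarrow}a$ whenever it contains $a$.

*A* **segment** *is a set of the form $\{1,\dots,t\}$ or ${\downarrow}a\cap\{1,\dots,t\}$, where $0\le t\le k$. The family $\mathcal F(P)$ consists of the unions of at most $L$ segments.*

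Every member of $\mathcal F(P)$ is a down–set, $P$ itself is a member, and $|\mathcal F(P)|\le(k+1)^{2L}$.

**Claim 5.1** *If $I\in\mathcal F(P)$ has at least $L$ maximal elements, then $L$ of them can be chosen so that removing any subset of the chosen elements from $I$ leaves a member of $\mathcal F(P)$.*

pf: See appendix.

### 5.2 Witnesses and Rungs

Fix $T\subseteq B$ with $|T|\ge2$. The algorithm will keep a list of **witnesses**. These are recorded proper subsets of $T$, and they include all of its one–element subsets. For distinct $a,b\in T$, let
$$d(a,b)=\min\{f(W): W\text{ is a witness},\ a\in W,\ b\notin W\}.$$

We use the witnesses to order the projects.³ Let $U$ be a nonempty proper subset of $T$ whose loss we want to learn. Choose $x\in U$ and $z\in T\setminus U$ to maximize $d(x,z)$. Call a witness **cheap** if its loss is at most $d(x,z)$. Write $a\preceq b$ if every cheap witness which contains $b$ also contains $a$.

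This relation is reflexive and transitive on $T$. We call its equivalence classes **blocks**, and we note that no cheap witness splits a block. Moreover, $U$ is a down–set. Indeed, if $b\in U$ and $a\in T\setminus U$, then $d(b,a)\le d(x,z)$, so some cheap witness contains $b$ and not $a$.

Let $P$ be the partially ordered set of blocks contained in $U\setminus{\downarrow}x$.

*A* **rung** *of the* **ladder** *for $U$ is the union of ${\downarrow}x$ with the blocks in some $I\in\mathcal F(P)$. The rung is* **wide** *if $I$ has at least $L$ maximal elements, and* **narrow** *otherwise.*

Since $|P|\le n-1$, the ladder has at most $n^{2L}$ rungs. Its largest rung is $U$. Every rung contains $x$ and omits $z$.

**REACH($U$):** *Consider the rungs $R$ in order of increasing size, skipping those already recorded.*

- *If $R$ is narrow, stop and return $R$ as a* **narrow obstacle**.
- *If $R$ is wide, take the $L$ blocks supplied by Claim 5.1, and compute the forecast of $R$ from each ordered triple of them. If some forecast is positive, try $R$. Otherwise, stop and return $R$ as a* **wide obstacle**.

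*If no obstacle is met, return $f(U)$.*

By Claim 5.1, the forecasts involve only smaller rungs, which have already been recorded. By Claim 4.2, REACH tries only sets with positive loss.

The next two claims concern the obstacles. Claim 5.2 states that there are few narrow ones.

**Claim 5.2** *For a fixed list of witnesses, at most $n^{L+1}$ sets occur as narrow rungs, taken over all $U$.*

pf: The pair $(x,z)$ determines $\preceq$. A narrow rung has the form ${\downarrow}x\cup{\downarrow}a_1\cup\dots\cup{\downarrow}a_{L-1}$. Here the $a_i$ represent the maximal blocks of $I$, and any remaining $a_i$ equal $x$. ∎

Claim 5.3 states that a wide obstacle would make a substantially better witness than any on the list.

**Claim 5.3** *If $T$ is clear and REACH($U$) returns a wide obstacle $R$, then $f(R)\le\frac78\,d(x,z)$.*

pf: Apply Claim 4.3 to the $L$ chosen blocks to obtain $A_i$ and $A_j$. These are distinct maximal elements of $I$, so $A_j\not\preceq A_i$. Hence some cheap witness $W$ contains $A_i$ and is disjoint from $A_j$. The set $W\cap R$ splits none of the chosen blocks. Since $T$ is clear, $f(W\cup R)\ge0$. Therefore
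$$\tfrac{15}{7}f(R)\le f(W\cap R)\le f(W)+f(R)-f(W\cup R)\le d(x,z)+f(R).\qquad∎$$

³ Precedence relations among elements are a familiar device in submodular minimization. See Iwata, Fleischer and Fujishige (2001).

## 6 ALGO–TD

### 6.1 Testing a Set

We use the following result of Orlin (2009). There is a deterministic algorithm which finds a minimizer of a submodular function on at most $n$ elements, using $O(n^5)$ function values and $O(n^6)$ further operations.

To **scan** a set $S=\{s_1,\dots,s_k\}\subseteq T$ with $k\ge2$, put $s_{k+1}=s_1$. For each $i$, run Orlin's algorithm to minimize $f$ over the subsets of $S$ which contain $s_i$ and omit $s_{i+1}$. Obtain every value it requests, and the value of the minimizer it returns, by calling REACH. Abandon the scan if REACH returns an obstacle. Such an obstacle is an unrecorded proper subset of $S$.

Each nonempty proper subset of $S$ is feasible in one of the $k$ minimizations. If the scan finishes, each of the $k$ minima is a recorded loss and so is positive. Consequently, *a set whose scan finishes is safe*.

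The next procedure decides whether $T$ is clear. Put $H=12n^4\log_2n$.

**TEST($T$):**

*Step 0:* Try each one–element subset of $T$, and let these sets be the witnesses. If $|T|\le1$, report "clear."

*Step 1:* Set $S=T$.

*Step 2:* Scan $S$. If an obstacle $R$ is returned, set $S=R$ and repeat Step 2.

*Step 3:* Try $S$. If $S=T$, report "clear."

*Step 4:* If $S$ was returned as a wide obstacle, add it to the witnesses. If more than $H$ sets have been added, report "not clear." Otherwise go to Step 1.

Whenever a set with nonpositive loss is tried, the phase ends at once and TEST makes no report. Obstacles have at least two elements, because the one–element sets are recorded in Step 0.

The report "not clear" is made without exhibiting any set of nonpositive loss. Claim 6.1 justifies it. Part 1 of the proof is the argument of Devanur et al. (2013, Theorem 1.1). The idea that a submodular function admits only short geometric sequences of values appears in Goemans, Gupta and Jaillet (2017).

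**Claim 6.1** *If $T$ is clear, TEST($T$) adds at most $H$ witnesses.*

pf: For distinct $a,b\in T$, let $W_{ab}$ minimize $f$ among all subsets of $T$ which contain $a$ and omit $b$. Put $\delta_{ab}=f(W_{ab})>0$. The proof has two parts.

*Part 1: The loss of each nonempty proper subset $X$ of $T$ lies in one of the intervals $[\delta_{ab},\,n^2\delta_{ab}]$.*

pf of part 1: We have
$$X=\bigcup_{a\in X}\ \bigcap_{b\in T\setminus X}W_{ab}.$$
On subsets of $T$, the function $f$ is submodular and nonnegative. So the loss of a union or an intersection is at most the sum of the losses. Hence $f(X)\le\sum\delta_{ab}$, where the sum is over $a\in X$ and $b\in T\setminus X$. Each term of this sum is at most $f(X)$. The largest term gives the required interval.

*Part 2: At most $H$ witnesses are added.*

pf of part 2: The witness list does not change between the discovery of an obstacle and its addition. The obstacle contains the $x$ of its ladder and omits the $z$. By Claim 5.3, adding it reduces $d(x,z)$ to at most $7/8$ of its previous value. No value of $d$ ever rises.

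Fix an ordered pair of projects, and list its values of $d$ just after each such reduction. Each is at most $7/8$ of its predecessor. An interval from Part 1 can therefore hold at most $1+\log_{8/7}n^2\le12\log_2n$ of them. There are at most $n^2$ intervals and at most $n^2$ pairs. ∎

**Claim 6.2** *For every $T\subseteq B$, TEST($T$) tries only safe sets and stops after $O(n^{3L+12}\log n)$ evaluations. Any report it makes is correct.*

pf: One–element sets are safe. So are the sets tried by REACH, and the sets whose scans finish. When $|T|\ge2$, the report "clear" follows a finished scan of $T$ and the finding that $f(T)>0$, so it is correct. When $|T|\le1$, it is correct by Step 0. The report "not clear" is correct by Claim 6.1.

Call a pass through Steps 1 to 4 a *round*. A round which tries a narrow obstacle in Step 3 either ends the phase or records a narrow rung not recorded before. By Claim 5.2, at most $n^{L+1}+1$ rounds begin with any one witness list. At most $H+1$ lists occur at the start of a round. There are therefore $O(n^{L+5}\log n)$ rounds.

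A round contains at most $n$ scans, since $S$ shrinks each time Step 2 is repeated. A scan makes $O(n^6)$ calls to REACH, and each call makes at most $n^{2L}$ evaluations. Multiplying gives the bound. ∎

### 6.2 The Algorithm

ALGO–TD uses TEST to find a minimal set which is not clear, and then cancels that set.

**ALGO–TD:** Begin with $B=N$. Whenever a set $X$ with $f(X)\le0$ is tried, inside TEST or otherwise, replace $B$ by $B\setminus X$, discard the recorded losses, and return to Step 1.

*Step 1:* Run TEST($B$). If it reports "clear," stop.

*Step 2:* Set $T=B$. For each $e\in B$ in turn, run TEST($T\setminus\{e\}$), and delete $e$ from $T$ if the report is "not clear."

*Step 3:* Try $T$.

Claim 6.3 is our main result.

**Claim 6.3** *Fix $\rho\ge1$ and let $L=\lceil7\rho^2\rceil$. ALGO–TD is top–down and optimizing over INC($\rho$), and it makes $O(n^{3L+14}\log n)$ evaluations. There is a bottom–up algorithm which is optimizing over DEC($\rho$) with the same bound.*

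pf: Every evaluated package is a subset of the current best package, so the algorithm is top–down.

Suppose that a phase reaches Step 3. By Claim 6.2, $T$ is not clear. For each $e$ remaining in $T$, the set $T\setminus\{e\}$ is contained in a set which was reported clear. So every proper subset of $T$ is clear. It follows that $T$ is safe and that $f(T)\le0$. Thus Step 3 ends the phase.

Every set tried is therefore safe. By Claim 4.1, $B$ always contains an optimal package. When the algorithm stops, $B$ is clear, so it is better than each of its proper subsets. Hence $B$ is optimal.

Each phase but the last cancels a project, so there are at most $n+1$ phases. Each phase runs at most $n+1$ tests. The bound follows from Claim 6.2.

Finally, let $\vartheta\in$ DEC($\rho$), so that $\vartheta^r\in$ INC($\rho$). ALGO–TD uses only differences of values. It can therefore be run on $\vartheta^r$ by evaluating $\vartheta$ at the complement of each requested package. The resulting algorithm is bottom–up and optimizing. ∎

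**Corollary 6.1** *There are a top–down algorithm which is optimizing over POS and a bottom–up algorithm which is optimizing over SHARE, each making $O(n^{35}\log n)$ evaluations.*

pf: Take $\rho=1$. ∎

For fixed $\rho$, the number of arithmetic operations is polynomial as well. Each ladder can be listed explicitly, and the blocks of Claim 5.1 can be found by checking all $L$–tuples.

## 7 Discussion

Irreversibility alone does not force exponential search when complementarities are positive. The reason lies in what the planner can see from her starting point. A joint benefit is invisible to a planner who builds up until its last project is in place, and by then she may have committed to too much. A planner who pares down sees its loss when the first of its projects is omitted. A shared fixed cost behaves in the opposite way. Claim 6.3 shows that it is enough to start at the end where complementarities are strongest, up to a constant factor.

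The result has three limitations. First, ALGO–TD is not a practical procedure. The true number of top–down evaluations for POS lies between $n(n+1)/2$ and $O(n^{35}\log n)$, and we do not know where. Second, the exponent grows with $\rho^2$. Corollary 3.1(iii) rules out a bound polynomial in both $n$ and $\rho$, but it leaves open whether the exponent of $n$ must grow. Third, the algorithm needs exact values and the full list of projects at the outset. One of Page's reasons for building up is that some projects are proposed only after others have been decided, and our result does not address that situation.

## Appendix

## A Proofs of Claims 4.3 and 5.1

### A.1 Nonpositive Forecasts

We use Frank's (1982) separation theorem. Let $g$ be supermodular and $h$ submodular on the subsets of a finite set, with $g\le h$ and $g(\emptyset)=h(\emptyset)=0$. Then there is an additive function $m$ with $g\le m\le h$.

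pf of Claim 4.3: Put $\kappa=f(R)/\rho^2>0$. The *atoms* of $R$ are the sets $A_1,\dots,A_L$, together with the single projects of $R$ which lie outside them. We consider only unions of atoms. For such a set $X$, let $t(X)$ be the number of the $A_l$ which it contains. Define
$$p(t)=\tfrac{\kappa}{2}\,t(L-t)\quad\text{for }0\le t<L,\qquad p(L)=\kappa .$$
Then $2p(t+1)-p(t)-p(t+2)$ equals $\kappa$ for $t\le L-3$, and it equals $0$ for $t=L-2$. In particular, $p$ is concave, so $g(X)=-p(t(X))$ is supermodular. The proof has three parts.

*Part 1: The function $h(X)=f(X)-p(t(X))$ is submodular.*

pf of part 1: It suffices to show that
$$h(Y\cup A)+h(Y\cup A')-h(Y)-h(Y\cup A\cup A')\ge0$$
for distinct atoms $A,A'$ outside $Y$. If one of the two atoms is not among the $A_l$, or if $t(Y)=L-2$, the left side equals $c(A,A'\mid Y)\ge0$.

In the remaining case, $A=A_i$, $A'=A_j$, and $Y$ is also disjoint from a third set $A_l$. The left side then equals $c(A_i,A_j\mid Y)-\kappa$. The forecast from $(A_i,A_j,A_l)$ is nonpositive, so Claim 4.2 and (1) give
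$$f(R)\le\rho\,c\big(A_i,A_j\mid R\setminus(A_i\cup A_j\cup A_l)\big)\le\rho^2\,c(A_i,A_j\mid Y).$$
Hence $c(A_i,A_j\mid Y)\ge\kappa$.

*Part 2: There are numbers $y_1,\dots,y_L$ such that, writing $y(J)=\sum_{l\in J}y_l$,*
$$f(X)\ \ge\ p(|J|)+y(J)\ \ge\ 0\tag{2}$$
*for every $J\subseteq\{1,\dots,L\}$ and every union of atoms $X$ with $\{l:A_l\subseteq X\}=J$.*

pf of part 2: Since $R$ is clear, $h-g=f\ge0$. Both $g$ and $h$ vanish at $\emptyset$. Let $m$ be the additive function given by the separation theorem, and put $y_l=m(A_l)$. Applying $m\ge g$ to $\bigcup_{l\in J}A_l$ gives the second inequality in (2). Applying it to any atom other than the $A_l$ shows that $m$ is nonnegative on that atom. So $h(X)\ge m(X)\ge y(J)$, which is the first inequality.

*Part 3: Renumber so that $y_1\ge\dots\ge y_L$. Then $i=1$ and $j=L$ satisfy the claim.*

pf of part 3: Put $\Delta=y_1-y_L$. Let $X$ contain $A_1$ and be disjoint from $A_L$. Let $J$ be its set of indices, and put $t=|J|$, so that $1\le t\le L-1$. Form $J'$ from $J$ by replacing $1$ with $L$. By (2),
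$$f(X)\ \ge\ \Delta+p(t)+y(J')\ \ge\ \Delta .$$
If $\Delta\ge\kappa L/2$, this gives $f(X)\ge\kappa L/2$.

Suppose instead that $\Delta<\kappa L/2$. Inequality (2) for the full index set gives $y_1+\dots+y_L\ge-\kappa$. Therefore
$$y(J')=\frac tL\sum_{l=1}^Ly_l+\frac1L\sum_{a\in J',\,b\notin J'}(y_a-y_b)\ \ge\ -\frac{L-1}{L}\kappa-\frac{t(L-t)}{L}\Delta .$$
Since $t(L-t)\ge L-1$ and $\kappa/2-\Delta/L>0$, we obtain
$$f(X)\ \ge\ \Delta+(L-1)\Big(\frac\kappa2-\frac\Delta L\Big)-\frac{L-1}{L}\kappa\ \ge\ \frac{\kappa L}{2}\Big(1-\frac1L\Big)\Big(1-\frac2L\Big).$$

The last bound thus holds in both cases. Because $L\ge7\rho^2\ge7$, it is at least
$$\tfrac72\cdot\tfrac67\cdot\tfrac57\,\rho^2\kappa=\tfrac{15}{7}f(R).\qquad∎$$

### A.2 Removing Maximal Elements

pf of Claim 5.1: The *top* of a nonempty segment is its highest–numbered element. Deleting the top of a segment leaves a segment. Call a list $D_1,\dots,D_s$ of nonempty segments *tidy* if $s\le L$, their union is $I$, and the top $t_i$ of each $D_i$ belongs to no other segment on the list.

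A tidy list exists. Start with any list of at most $L$ segments whose union is $I$. Then repeatedly delete a top which also belongs to another segment, discarding empty segments.

In a tidy list, the tops are distinct maximal elements of $I$. To see this, suppose that $t_i$ lies strictly below some $w\in D_j$. Then $t_i\in D_j$, because $D_j$ is a down–set, and so $j=i$. But $w$ has a higher number than $t_i$, a contradiction.

Removing any of the tops from $I$ amounts to deleting them from their own segments, which leaves a member of $\mathcal F(P)$. It therefore suffices to find a tidy list with $s=L$.

Choose a tidy list with $s$ as large as possible and, subject to this, with $\sum_i|D_i|$ as small as possible. Suppose that $s<L$. Then some maximal element $w$ of $I$ is not a top. Say $w\in D_1$. The segment ${\downarrow}t_1$ has top $t_1$ and is contained in $D_1$. It omits $w$, because $w$ is maximal in $I$ and differs from $t_1$. Let $I'={\downarrow}t_1\cup D_2\cup\dots\cup D_s$. There are two cases.

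*Case 1: $I'=I$.* Then ${\downarrow}t_1,D_2,\dots,D_s$ is a tidy list of smaller total size, a contradiction.

*Case 2: $I'\ne I$.* Let $u$ be the highest–numbered element of $I\setminus I'$. We have $I\setminus I'\subseteq D_1\setminus\{t_1\}$. So the segment $D'=D_1\cap\{1,\dots,u\}$ contains $I\setminus I'$, and its top $u$ lies outside $I'$. It omits $t_1$, which has a higher number than $u$. It also omits $t_2,\dots,t_s$, which are not in $D_1$. Hence ${\downarrow}t_1,D_2,\dots,D_s,D'$ is a tidy list of length $s+1$, a contradiction. ∎
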